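# INTEGER PROGRAMMING, GOMORY CUTS, AND THE LIMITS OF FRANK'S PARAMETRIC METHOD

Claude

*Autonomous unpublished manuscript*

Consider the integer program

$$(1)\qquad \text{Max } (z=c_B\cdot t+c_N\cdot x)\quad\text{subject to}\quad Bt+Nx=b,\qquad t,x\ge 0\text{ and integer.}$$

All data are integer, $B$ is nonsingular of order $n$, $N$ has $m$ columns, and every unit vector occurs as a column of $B$ or $N$. Put $p^*=c_BB^{-1}$, $\pi=p^*N-c_N$ and $D=|\det B|$. We assume $D>1$ and $\pi>0$, so that $B$ is the optimal linear programming basis whenever $B^{-1}b\ge0$.

The group $G=\mathbb Z^n/B\mathbb Z^n$ has order $D$ and is generated by the classes $g_1,\dots,g_m$ of the columns of $N$. We write $b$ both for an endowment and for its class. Gomory [10] proved that when all components of $B^{-1}b$ are large enough, the optimum of (1) is $p^*\cdot b-\phi(b)$, where

$$(2)\qquad \phi(b)=\min\{\pi\cdot x:\ x\in\mathbb Z^m,\ x\ge0,\ g\cdot x=b\}.$$

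We call (2) the *group problem* and $\phi(b)$ the *gap*.

Frank [8] proposed a way to obtain a formula for the gap, and with it the marginal revenue productivities of the resources. One adds a Gomory cut, makes one dual simplex pivot, and repeats until the determinant has fallen to one. The resulting integer solution is optimal provided that it is non-negative. Frank found that this proviso depends on the cuts selected. He asked how often his own criterion for selecting them fails. He also asked whether some criterion secures non-negativity for all endowments at once, or at least for each endowment separately.

The ingredients of the method are due to Gomory [9], and Martin [13] used a similar run of determinant-reducing cuts. Later work has shown that rounding does suffice when it is unrestricted. Blair and Jeroslow [2] express every value function by roundings, linear operations and maxima. Feautrier [7] solves parametric programs by cuts together with case distinctions on $b$. Cook, Gerards, Schrijver and Tardos [5] bound the number of rounds of cuts independently of $b$, and Eisenbrand and Rothvoss [6] describe the integer hull by right-hand sides that are affine on residue classes of $b$. Lee [12] gives finite Gomory methods that work with any finite pivot rule. All of these keep the original constraints in force, as Frank's formula does not.

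On the negative side, Chvátal [4] and Bogart, Raymond and Thomas [3] give examples that need many rounds of cuts. Aliev and Letchford [1] study the selection of a single cut. These results limit the speed of cutting or guide one choice. They do not decide whether Frank's method can reach the optimum, and I know of no work that does.

This paper answers both of Frank's existence questions in the negative and measures how much any criterion can achieve.

(a) The share of the gap that can be guaranteed is of order exactly $1/D$, even if the cuts are chosen for the particular endowment. The worst case occurs already with $m=4$ (Theorem 1).

(b) For $m=8$ and every odd $D$, there is a problem in which at most 245 of the $D$ classes can be solved by any choice of cuts (Theorem 2).

(c) For large $D$ and $m=O(\sqrt D\log D)$, there is a problem in which every choice recovers only a share $O(\log D/(\varepsilon\sqrt D))$ of the gap, outside a fraction $\varepsilon$ of the classes (Theorem 3). This loss is incurred at the first pivot. For the average loss at the first pivot, the exponent $1/2$ is best possible (Theorem 4).

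(d) One sequence of cuts serves all classes when $m\le2$, as Frank asserted, if pivots on earlier cuts are permitted. For $m=3$ there may be no such sequence (Theorem 5).

## I.

Write $\{y\}$ for the fractional part of $y$, $\|y\|$ for its distance from the nearest integer, and $e_i$ for a unit vector. Each non-zero homomorphism $\chi:G\to\mathbb R/\mathbb Z$ gives a Gomory cut

$$(3)\qquad s=f\cdot x-f_0\ge0,\qquad f_i=\{\chi(g_i)\},\quad f_0=\{\chi(b)\}.$$

These are exactly the cuts obtained from integer combinations of tableau rows. If $x$ is an integer vector of class $b$, then $s=\lfloor f\cdot x\rfloor$. For such a vector, $s\ge0$ is therefore equivalent to $f\cdot x\ge0$.

A *step* consists of a cut and a *pivot* $j$, which is any index attaining

$$\theta=\min\{\pi_i/f_i:\ f_i>0\}.$$

After the step the non-basic variables are $s$ and the $x_i$ with $i\ne j$, and

$$(4)\qquad \pi\cdot x=\theta f_0+\theta s+\sum_{i\ne j}(\pi_i-\theta f_i)x_i .$$

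All coefficients in (4) are non-negative. The map that replaces $x_j$ by $f\cdot x$ carries the lattice $L=\{x\in\mathbb Z^m:g\cdot x=0\}$, which has index $D$, to an integer lattice of index $f_jD<D$. The new non-basic variables thus define a group problem of smaller order. Its optimum, with the constant $\theta f_0$ included, is

$$(5)\qquad \phi'(b)=\min\{\pi\cdot x:\ x\in\mathbb Z^m,\ g\cdot x=b,\ f\cdot x\ge0,\ x_i\ge0\text{ for }i\neq j\}.$$

**DEFINITION:** A *descent* is a sequence of steps ending with a group of order one. Let $x(b)$ be the integer vector of class $b$ at which the final non-basic variables vanish, and put $V(b)=\pi\cdot x(b)$. The descent *solves* $b$ if $x(b)\ge0$.

The vector $x(b)$ is the one given by formula (11) of [8], and $V$ is the formula proposed there for the gap. Frank does not pivot on the slack of an earlier cut. We permit such pivots, and we permit any resolution of ties. Our negative results therefore cover every criterion within his scheme.

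**LEMMA:** If $\theta$, $f_0$ and $\phi'$ belong to the first step of a descent, then

$$(6)\qquad \theta f_0\le V(b)\le\phi'(b)\le\phi(b).$$

If $\phi'(b)<\phi(b)$, the descent does not solve $b$.

**PROOF:** Repeated use of (4) expresses $\pi\cdot x$ as $V(b)$ plus a non-negative combination of the final non-basic variables. It also shows that $V(b)$ is the sum of the constants $\theta f_0$ over all steps. This gives the first inequality.

If the non-basic variables of one stage are non-negative at an integer vector of class $b$, so are those of the next stage. This gives the other two inequalities. Finally, $x(b)\ge0$ would imply $V(b)\ge\phi(b)$. q.e.d.

We may describe examples by $G$, $g$ and a rational $\pi>0$ alone. To recover a program (1), scale $\pi$ to be integer and take $N=I$ and $c_N=0$. Let the columns of $B$ be a non-negative basis of $L$, for instance its Hermite basis, and put $c_B=\pi B$. The $x_i$ are then the unused amounts of $m$ resources, and $p^*=\pi$. Every class contains endowments for which $B^{-1}b$ is as large as we please.

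In all our examples $G=\mathbb Z_D$ and the $g_i$ are written as integers. Every cut then has $f_i=\{\kappa g_i\}$, where $0<\kappa<1$ is a multiple of $1/D$. We write $|b|$ for the least absolute value of an integer in the class $b$.

## II.

We first determine what the best criterion can guarantee for a given endowment.

**THEOREM 1:** (i) For every group problem and every $b$, some descent has $V(b)\ge\phi(b)/(2D)$.

(ii) For every $D\ge2$, the problem

$$(7)\qquad \text{Min }(7x_1+7x_2+x_3+x_4)\quad\text{subject to}\quad 2x_1+3x_2+5x_3+7x_4\equiv b\pmod D$$

has $\phi(1)>D/7$, whereas $\phi'(1)\le27$ after every possible first step. Hence every descent has $V(1)\le27$, and for $D\ge189$ no descent solves the class $1$.

**PROOF:** (i) We may assume $b\ne0$. Let $\tau$ be the least number such that $b$ lies in the subgroup generated by the $g_i$ with $\pi_i\le\tau$. A shortest representation of $b$ as a sum of these elements has distinct partial sums. Hence $\phi(b)\le(D-1)\tau$.

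The subgroup generated by the $g_i$ with $\pi_i<\tau$ does not contain $b$. Choose $\chi$ vanishing on this subgroup but not at $b$. Replacing $\chi$ by $-\chi$ if necessary, we have $f_0\ge1/2$. Since $\theta\ge\tau$, (6) gives $V(b)\ge\tau/2$ for every descent that begins with this cut.

(ii) For integer $x\ge0$, the number $2x_1+3x_2+5x_3+7x_4$ is never $1$. If it is congruent to $1$, it is at least $D+1$. It is also at most seven times the cost of $x$, so $\phi(1)>D/7$.

Now take any cut $f=(\{2\kappa\},\{3\kappa\},\{5\kappa\},\{7\kappa\})$. We claim that the pivot is 3 or 4. If $\kappa<1/7$, then $f=\kappa(2,3,5,7)$ and the pivot is 4. Otherwise $1\le\lfloor7\kappa\rfloor\le6$, so

$$7f_3-5f_4=5\lfloor7\kappa\rfloor-7\lfloor5\kappa\rfloor$$

is a non-zero integer. Then $\max(f_3,f_4)\ge1/7$ and $\theta\le7$. The ratios for the first two variables exceed 7, which proves the claim.

Suppose the pivot is 3. Since $5=2+3$,

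$$f_3\le f_1+f_2\le\max(3f_1,\ 2f_2).$$

Thus one of the vectors $(3,0,-1,0)$ and $(0,2,-1,0)$ satisfies $f\cdot x\ge0$. Both are of class 1, and they cost 20 and 13.

Suppose the pivot is 4. Since $7=2+2+3$,

$$f_4\le2f_1+f_2\le\tfrac12(4f_1)+\tfrac12(f_1+2f_2).$$

Thus one of $(4,0,0,-1)$ and $(1,2,0,-1)$ satisfies $f\cdot x\ge0$. Both are of class 1, and they cost 27 and 20. In each case (5) gives $\phi'(1)\le27$. q.e.d.

Because the bound is on $\phi'$, it does not depend on what follows the first step. Stronger cuts from the new corner cannot repair the loss, and neither can an exact solution of the new group problem. In other words, every Gomory cut for (7) leads, after one pivot, to a basis whose group relaxation retains only a share $O(1/D)$ of the original gap.

The error carries over to marginal revenue productivities. Realize (7) as in Section I, and take an endowment of class 1 with $B^{-1}b$ large. One more unit of the first resource raises the optimum by $7+\phi(1)-\phi(3)$. This exceeds $D/7$, because $\phi(3)\le7$. The formula from any descent reports $7+V(1)-V(3)\le34$.

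## III.

Theorem 1 concerns one class, and one might hope that such classes are rare. Every descent solves at least two classes, namely $0$ and $g_j$, where $j$ is the first pivot. Indeed, all non-basic variables vanish at $x=0$ and at $x=e_j$ after every step. No guarantee that grows with $D$ is possible, even for fixed $m$.

**THEOREM 2:** Let $D$ be odd. In $\mathbb Z_D$ take the eight elements $\pm1,\pm2,\pm6,\pm7$, with costs $6,5,12,14$ respectively for either sign. No descent solves any class with $|b|\ge123$. Hence all descents together solve at most 245 classes.

**PROOF:** Index each variable by its integer. Changing all signs preserves the problem, so we may assume $123\le b\le D/2$. Since $\pi_i\ge2|i|$ for all $i$, we have $\phi(b)\ge2b$. By the Lemma it suffices to show that $\phi'(b)<2b$ for every step. We use the fact that every integer from 30 on is a non-negative integer combination of 6 and 7.

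As $D$ is odd, $f_2+f_{-2}=1$. Therefore $\theta\le10$, and the pivot $j$ is one of $\pm1,\pm2$.

Suppose $\kappa<1/7$. The ratios for $1,2,-1,-2$ are

$$\frac6\kappa,\qquad\frac5{2\kappa},\qquad\frac6{1-\kappa},\qquad\frac5{1-2\kappa},$$

and the last is strictly the least. Write $b-1=6y+7y'$ with integers $y,y'\ge0$, and put

$$x=ye_6+y'e_7+e_{-1}-e_{-2}.$$

This vector is of class $b$, has $f\cdot x\ge\kappa$, and costs $2b-1$.

Suppose $\kappa\ge1/7$. Then $7f_6-6f_7=6\lfloor7\kappa\rfloor-7\lfloor6\kappa\rfloor$ is a non-zero integer, so $7f_6+7f_7\ge1$. Since $b+j\ge121=91+30$, we can write $b+j=6y+7y'$ with integers $y,y'\ge7$. The vector

$$x=ye_6+y'e_7-e_j$$

is of class $b$ and has $f\cdot x\ge1-f_j>0$. It costs $2b+2j-\pi_j<2b$. q.e.d.

## IV.

With more variables, the error can be both large and nearly universal. The idea is to make the cost a convex function of the group element. The ratio test then finds a point of tangency, and some other variable nearly ties with the pivot. After the pivot this variable is so cheap that every class can be reached at bounded cost.

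**THEOREM 3:** Let $D$ be sufficiently large and put $M=\lceil\sqrt D\ln D\rceil$. There is a group problem on $\mathbb Z_D$, with $42M$ variables and positive rational costs, such that for every $b$ and every first step,

$$\phi(b)\ge\frac{|b|}{21M}\qquad\text{and}\qquad\phi'(b)\le620 .$$

In particular, if $|b|\ge\varepsilon D/2$, every descent has $V(b)/\phi(b)=O(\log D/(\varepsilon\sqrt D))$.

**PROOF:** Put $\gamma=(\ln M)/M$ and $\sigma=1/(8M)$. For large $D$ we have $M\le D$, and hence $\gamma^2D\le1$. Define

$$h(v)=1+e^{\gamma(M-v)}+\frac{\sigma}{\gamma}\ln\left(1+e^{\gamma(v-4M)}\right).$$

Since $e^{\gamma M}=M$ and $y<\ln(1+e^y)<e^y$, we have

$$(8)\qquad h\le\tfrac32\ \text{ on }[2M,3M],\qquad h(v)>3\ \text{ for }v\le M/2\text{ and for }v\ge20M,$$

$$(9)\qquad h'(v)<\sigma,\qquad h(v)\ge\sigma v+\tfrac12 .$$

Write $h'=A_2-A_1$, where $A_1=\gamma e^{\gamma(M-v)}$ and $A_2=\sigma/(1+e^{\gamma(4M-v)})$. Then $0<h''\le\gamma(A_1+A_2)$. Also $A_1\le\gamma/M$ for $v\ge2M$, and $A_2\le\gamma/M$ for $v\le3M$. As $A_1+A_2=|h'|+2\min(A_1,A_2)$, it follows that

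$$(10)\qquad 0<h''\le\gamma\,(|h'|+2\gamma/M).$$

Take one variable for each integer $i$ with $1\le|i|\le21M$, and set $g_i=i$ and $\pi_i=h(|i|)$. The costs will be made rational at the end. They all exceed 1, which gives the lower bound on $\phi$.

Fix a step. For at least one of $i=2M$ and $i=2M+1$ we have $f_i\ne0$, and then $f_i+f_{-i}=1$. By (8), $\theta\le3$. By symmetry we may assume that the pivot $j$ is positive. From $h(j)=\theta f_j<3$ we get

$$M/2<j<20M,\qquad f_j\ge1/3 .$$

Let $\rho_i=\pi_i-\theta f_i\ge0$ be the new costs. The main task is to find $i\ne j$ such that

$$(11)\qquad a=i-j\,f_i/f_j\ \text{ is non-zero}\qquad\text{and}\qquad\rho_i\le312\gamma^2|a| .$$

By Dirichlet's approximation theorem, with a suitable choice of sign, there is an integer $d$ such that

$$1\le|d|\le\frac1{8\gamma},\qquad\delta=\{d\kappa\}\le8\gamma .$$

For large $D$ we have $\delta<1/3$, and the interval $J=[j-2|d|,\,j+2|d|]$ lies in $[M/4,21M]$. Note that $f_{j-d}=f_j-\delta$ and $\theta\delta\le24\gamma$.

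We need one consequence of (10). If $|dh'|\le24\gamma$ at some point of $J$, then

$$(12)\qquad |dh'|\le50\gamma\quad\text{and}\quad|d|\,h''\le52\gamma^2\qquad\text{throughout }J.$$

To see this, let $P$ be the maximum of $|dh'|$ on $J$. By (10), $|d|h''\le\gamma(P+2\gamma)$ on $J$. The length of $J$ is at most $1/(2\gamma)$, so $P\le24\gamma+(P+2\gamma)/2$. This gives (12).

*Case 1: $f_j+\delta<1$.* Take $i=j+d$, so that $f_i=f_j+\delta$. The function

$$y\mapsto h(j+yd)-h(j)-y\theta\delta$$

vanishes at $0$ and has the non-negative values $\rho_{j\pm d}$ at $\pm1$. It therefore has a stationary point in $(-1,1)$. Thus $dh'(v)=\theta\delta$ for some $v\in J$, and (12) applies. We obtain

$$\rho_i\le\rho_{j+d}+\rho_{j-d}=h(j+d)+h(j-d)-2h(j)\le52\gamma^2|d| .$$

On the other hand, $a=d-j\delta/f_j$. By (9),

$$\frac ad=1-\frac{j\,h'(v)}{h(j)}\ge\frac{h(j)-\sigma j}{h(j)}\ge\frac16 .$$

This proves (11).

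*Case 2: $f_j+\delta\ge1$.* Then $\delta>0$. Take $i=-(j+2d)$, so that $f_i=2-f_j-2\delta>1-2\delta$. Since $\theta\ge h(j)$,

$$\rho_i\le h(j+2d)-h(j)+48\gamma .$$

From $\rho_{j-d}\ge0$ we get $h(j)-h(j-d)\le24\gamma$, so $dh'\le24\gamma$ somewhere in $J$. Either this holds throughout $J$, or equality holds at some point and (12) applies. In both events $dh'\le50\gamma$ on $J$, and so $\rho_i\le148\gamma$. Since $i<0<j$, we have $|a|\ge|i|\ge M/4\ge1/\gamma$. This again proves (11).

Now let $b$ be any class. Choose an integer $b'$ in it with $0\le b'/a<D/|a|$. Put $k=\lfloor b'/a\rfloor$, $\alpha=f_i/f_j\le3$, and

$$w=ke_i-\lfloor k\alpha\rfloor e_j .$$

Then $f\cdot w\ge0$, and by (11),

$$\pi\cdot w=k\rho_i+\{k\alpha\}\pi_j\le312\gamma^2D+3\le315 .$$

The integer $ki-\lfloor k\alpha\rfloor j$ equals $ka+\{k\alpha\}j$. It differs from $b'$ by at most $|a|+j\le101M$.

Every integer in $[-M,M]$ is a difference of two integers in $[2M,3M]$, so by (8) it can be represented at cost at most 3. Hence we can correct $w$ to the class $b$ by adding a non-negative integer vector of cost at most 303. The sum is admissible in (5), and $\phi'(b)\le618$.

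Finally, replace the costs by sufficiently close rational numbers. There are finitely many cuts, and an index that strictly loses a ratio test still loses it. No new step therefore appears. The finitely many vectors constructed above now cost at most 620. q.e.d.

## V.

Theorem 3 shows that every first step may reduce the average gap by a factor of order $\sqrt D/\log D$. Theorem 1 might suggest that the factor could be raised to order $D$. In fact only the logarithm can be improved.

**THEOREM 4:** For any group problem with $\pi>0$ and $D>1$, put $R=\max_b\phi(b)$ and $\nu=\lceil11\ln D\rceil$. There is a step for which

$$\frac1D\sum_{b\in G}\phi'(b)\ \ge\ \frac{R}{32\,\nu\sqrt D}.$$

The proof uses Kneser's theorem [11] in the following form. If $A$ is a non-empty subset of $G$ and $H$ is the stabilizer of the $k$-fold sum $kA$, then $|kA|\ge k|A+H|-(k-1)|H|$. Suppose that $A$ contains $0$ and generates $G$, and that $kA\ne G$. Then $|A+H|\ge2|H|$, so $|kA|\ge(k+1)|A|/2$. For such a set $A$ it follows that $kA=G$ when $k=\lfloor2D/|A|\rfloor$. The Fourier argument leading to (14) below is of a standard kind in additive combinatorics (see [14], Chapter 4).

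**PROOF:** Scale $\pi$ so that the largest $\theta$ among all steps is 1. A non-zero $\chi$ takes all values in a finite subgroup of $\mathbb R/\mathbb Z$ equally often. The average of $\{\chi(b)\}$ is therefore at least $1/4$, and that of $\|\chi(b)\|$ is at least $2/9$. If $R\le8\nu\sqrt D$, a step with $\theta=1$ suffices, by (6). Assume from now on that $R>8\nu\sqrt D$.

Let $S_y=\{b:\phi(b)\le y\}$, so that $S_y+S_{y'}\subseteq S_{y+y'}$. Every non-zero $\chi$ has a pivot of cost at most 1, so no such $\chi$ vanishes on $S_1$. Hence $S_1$ generates $G$. Kneser's theorem with $A=S_2$ now gives

$$(13)\qquad |S_2|\le4D/R .$$

Put $r=R/\nu^2$ and $\ell=rR/(8D)$. By our assumption, $\ell>8$ and $\ell>R/(\nu\sqrt D)$. By (13), $R\le4D$, so $r\ge2\ell>16$.

We next find a homomorphism that is small on all cheap elements. Since $1.1^\nu>D$, there is an integer $q$ with $0\le q<\nu$ and $|S_{(q+1)r}|\le1.1\,|S_{qr}|$. Put $X=S_{qr}$. As $\nu qr<R$, the $\nu$-fold sum of $X$ misses some class $b_0$.

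Let $E$ be the standard isomorphism of $\mathbb R/\mathbb Z$ with the complex unit circle, and let $F(\chi)$ be the average of $E(\chi(y))$ over $y\in X$. By orthogonality,

$$\sum_\chi F(\chi)^\nu E(-\chi(b_0))=0 .$$

The term $\chi=0$ equals 1, so some $\chi\ne0$ has $|F(\chi)|\ge D^{-1/\nu}>0.9$. Fix this $\chi$.

For $y\in S_r$, both $X$ and $X+y$ lie in $S_{(q+1)r}$. Their symmetric difference has at most $0.2|X|$ elements. Hence $|1-E(\chi(y))|\,|F(\chi)|\le0.2$, and in particular $\|\chi(y)\|<1/4$.

Let $u_i\in(-\frac12,\frac12]$ represent $\chi(g_i)$. We claim that

$$(14)\qquad \pi_i\ge2r|u_i|\qquad\text{for all }i.$$

This is clear if $\pi_i>r$. Otherwise the first $\lfloor r/\pi_i\rfloor$ multiples of $g_i$ lie in $S_r$. The corresponding multiples of $u_i$ are all at distance less than $1/4$ from an integer, so by induction $\lfloor r/\pi_i\rfloor\,|u_i|<1/4$. Since $\lfloor r/\pi_i\rfloor\ge r/(2\pi_i)$, (14) follows.

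It remains to choose a multiple of $\chi$ whose ratio test avoids harmful near ties. In the cut given by $\chi$ itself, an index with $u_i>0$ has ratio at least $2r>1$ and cannot be the pivot. Some index therefore has $u_i<0$ and $\pi_i\le1$. Define

$$\psi(\mu)=\min\{\pi_i+\mu|u_i|:\ u_i<0\},\qquad0\le\mu\le r/2 .$$

By (14), each term lies between $\pi_i$ and $\frac54\pi_i$, so $\psi\le\frac54$. The linear pieces of $\psi$ have distinct slopes, and so they come from distinct elements of $S_2$. By (13), there are an interval $I$ of length $\ell$ and an index $j$ with $u_j<0$ such that $\psi(\mu)=\pi_j+\mu|u_j|$ on $I$.

On $I$ the derivative of $\mu/\psi(\mu)$ is $\pi_j/\psi(\mu)^2>1/2$. The middle third of $I$ is longer than 2. It therefore contains a point $\mu_0$ at which $k=\mu_0/\psi(\mu_0)$ is a positive integer. Take the cut given by $k\chi$, so that $f_i=\{ku_i\}$. This cut is non-zero, because

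$$f_j=1+ku_j=\pi_j/\psi(\mu_0)\in[\tfrac45,1).$$

For every $\mu\in I$ and every $i$ we have

$$(15)\qquad \pi_i-\mu u_i\ge-\psi(\mu)\lfloor ku_i\rfloor ,$$

with equality for $i=j$. If $u_i\ge0$, the left side is non-negative by (14) and the right side is non-positive. If $-1\le ku_i<0$, then (15) follows from the definition of $\psi$. If $ku_i<-1$, the right side is at most $2k\psi(\mu)|u_i|$. This is at most $\pi_i$, by (14) and the bound $k\psi(\mu)\le\frac54\mu_0\le r$.

Put $\lambda=k\psi(\mu)-\mu=f_j(\mu_0-\mu)$. Then (15) reads

$$\pi_i+\lambda u_i\ge\psi(\mu)f_i,\qquad\text{with equality for }i=j .$$

Taking $\mu=\mu_0$ shows that $j$ is a pivot for this cut. For any $x$ admissible in (5), we also obtain

$$(\pi+\lambda u)\cdot x\ge\psi(\mu)\,f\cdot x\ge0 .$$

As $\mu$ ranges over $I$, $\lambda$ takes both values $\pm\ell/4$. Therefore

$$\pi\cdot x\ge\frac\ell4\,|u\cdot x|\ge\frac\ell4\,\|\chi(b)\| .$$

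The average of $\phi'$ is thus at least $\ell/18>R/(18\nu\sqrt D)$. q.e.d.

## VI.

A numerical example shows where the parametric use of the method first breaks down. Consider

$$(16)\qquad \text{Max }(25t_1+35t_2+96t_3)$$

subject to

$$t_1+x_1=b_1,\qquad t_2+x_2=b_2,\qquad5t_1+7t_2+24t_3+x_3=b_3,$$

with all variables non-negative integers. The dual prices are $(5,7,4)$, and the group problem is

$$(17)\qquad \text{Min }(5x_1+7x_2+4x_3)\quad\text{subject to}\quad5x_1+7x_2-x_3\equiv b\pmod{24},$$

where $b=5b_1+7b_2-b_3$.

**THEOREM 5:** If $m\le2$, some descent solves every class. For (17), which has $m=3$, no descent solves all four of the classes $1,9,15,18$.

The first assertion is stated, with a sketch, in a footnote of [8]. We prove it with pivots on earlier cuts permitted, using essentially Frank's criterion.

**PROOF:** Let $m\le2$. We find a step with $\phi'=\phi$. A cut with only one non-zero coefficient has this property. If there is no such cut, then $m=2$, $g_1$ generates $G$, and $g_2=ag_1$ with $0<a<D$. Take $f=(1,a)/D$.

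If $x$ is admissible in (5), then $(x_1+ax_2,0)$ is non-negative and of the same class. Its cost is $\pi\cdot x+x_2(a\pi_1-\pi_2)$. If the pivot is 1, then $a\pi_1\le\pi_2$ and $x_2\ge0$, so the cost has not risen. If the pivot is 2, then $a\pi_1\ge\pi_2$. In that case either $x_2<0$ and the cost has not risen, or $x$ was already non-negative. Hence $\phi'=\phi$.

This argument applies to all real non-negative costs, so repeating it gives a descent with $V=\phi$. If $m=1$, or if $\pi_1/\pi_2$ is irrational, distinct integer vectors have distinct costs. Then $x(b)$ is the optimal solution and is non-negative.

For other $\pi$, take a sequence of costs with irrational ratio tending to $\pi$. There are only finitely many sequences of cuts and pivots, so one of them serves infinitely many of these costs. Its ratio tests remain valid in the limit, and its vectors $x(b)$ do not depend on the costs. This proves the first assertion.

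For (17), consider the vectors in Table 1.

TABLE 1

| Pivot | Vector | Class $b$ | Cost | $\phi(b)$ | Optimal $x$ |
|---|---|---|---|---|---|
| 1 | $w^1=(-1,2,0)$ | 9 | 9 | 14 | $(2,0,1)$ |
| 1 | $w^2=(-1,0,4)$ | 15 | 11 | 15 | $(3,0,0)$ |
| 2 | $w^3=(5,-1,0)$ | 18 | 18 | 23 | $(1,2,1)$ |
| 2 | $w^4=(1,-1,4)$ | 18 | 14 | 23 | $(1,2,1)$ |
| 3 | $w^5=(2,2,-1)$ | 1 | 20 | 21 | $(1,0,4)$ |

To check the values of $\phi$, note that a vector $x\ge0$ with $5x_1+7x_2-x_3=v$ costs $v+5x_3$. For the four listed classes, $v\ge b+24$ and $v\le b-24$ each force a cost of at least 24. For $v=b$, one takes the least $x_3$ for which $b+x_3$ is a non-negative integer combination of 5 and 7.

Now let $f$ be any cut. Since $g_1=g_2+2g_3$, we have $f_1\le f_2+2f_3$, which says that $f\cdot(w^1+w^2)\ge0$. Since $g_2=2g_1+3g_3$, we have $f_2\le2f_1+3f_3$, which says that $f\cdot(w^3+3w^4)\ge0$. Since $2g_1+2g_2=0$ and $g_1$ generates $G$, the number $2f_1+2f_2$ is a positive integer. Hence $f\cdot w^5>0$.

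Whatever the pivot, one of the vectors listed for it is therefore admissible in (5). That vector costs less than the gap of its class, and the Lemma applies. q.e.d.

## VII.

Frank's method gives up one sign condition at each pivot. The examples show that the very first of these can be indispensable, whichever cut takes its place. No criterion can serve all endowments at once when $m=3$, and none can serve each endowment separately when $m=4$. The same holds for larger $m$, since variables with $g_i=0$ may be added. In the worst case the best descent improves on the guarantee of a single well-chosen cut by only a constant factor. These results concern the closed formula. They do not limit Frank's supplementary procedure, which restores violated sign conditions by further pivots for the given $b$.

Two questions are left open. The first is whether, for $m=3$, each single class can be solved by some descent. The second concerns the average share of the gap recovered by a complete descent, chosen separately for each $b$. Theorems 1 and 3 place its worst case between $1/(2D)$ and $O(\log D/\sqrt D)$. Theorem 4 settles the exponent only for the first pivot. An example that loses substantially more on average would have to force further losses at later pivots.

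## BIBLIOGRAPHY

[1] I. Aliev and A. N. Letchford, "Iterated Chvátal–Gomory Cuts and the Geometry of Numbers," *SIAM Journal on Optimization*, vol. 24 (1014), pp. 1294–1312; arXiv:1306.6031 (2013). The journal volume appeared in 2014.

[2] C. E. Blair and R. G. Jeroslow, "The Value Function of an Integer Program," *Mathematical Programming*, vol. 23 (1982).

[3] T. Bogart, A. Raymond, and R. R. Thomas, "Small Chvátal Rank," *Mathematical Programming*, vol. 124 (2010); arXiv:0705.1027.

[4] V. Chvátal, "Edmonds Polytopes and a Hierarchy of Combinatorial Problems," *Discrete Mathematics*, vol. 4 (1973), pp. 305–337.

[5] W. Cook, A. M. H. Gerards, A. Schrijver, and É. Tardos, "Sensitivity Theorems in Integer Linear Programming," *Mathematical Programming*, vol. 34 (1986), pp. 251–264.

[6] F. Eisenbrand and T. Rothvoss, "A Parameterized Linear Formulation of the Integer Hull," arXiv:2501.02347 (2025).

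[7] P. Feautrier, "Parametric Integer Programming," *RAIRO Recherche Opérationnelle*, vol. 22 (1988), pp. 243–268.

[8] C. R. Frank, Jr., "Integer Programming, Marginal Revenue Productivity, and Pricing of Resources," Center Discussion Paper No. 4, Economic Growth Center, Yale University, March 31, 1966.

[9] R. E. Gomory, "An Algorithm for Integer Solutions to Linear Programs," Princeton–IBM Mathematics Research Project, Technical Report No. 1, 1958.

[10] R. E. Gomory, "On the Relation between Integer and Noninteger Solutions to Linear Programs," *Proceedings of the National Academy of Sciences*, vol. 53 (1965), pp. 260–265.

[11] M. Kneser, "Abschätzung der asymptotischen Dichte von Summenmengen," *Mathematische Zeitschrift*, vol. 58 (1953).

[12] J. Lee, "Pivot-Rule-Agnostic Finite Gomory Methods for Pure- and Mixed-Integer Linear Optimization," arXiv:2612.37582 (2026).

[13] G. T. Martin, "An Accelerated Euclidean Algorithm for Integer Linear Programming," in R. L. Graves and P. Wolfe, eds., *Recent Advances in Mathematical Programming*, New York, McGraw-Hill, 1963.

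[14] T. Tao and V. H. Vu, *Additive Combinatorics*, Cambridge, Cambridge University Press, 2006.
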